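# Combining Biomarkers Nonlinearly Using the Area Under the ROC Curve: When Local Optima Are Asymptotically Harmless

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods that optimize a ramp or sigmoid approximation of the area under the ROC curve (AUC) can combine biomarkers nonlinearly. Their criteria are not convex, so algorithms return only stationary points. We study all stationary points whose criterion value is no worse than that of the zero function.

We assume that the $d$ markers have densities bounded above and below on a cube, and that the likelihood ratio is an unknown increasing bi-Lipschitz function of an index that is smooth relative to the kernel. The penalty tends to zero, but not too quickly. We treat the ramp and logistic losses with a Gaussian kernel, and the logistic loss with a Sobolev kernel of integer order $r>\max(3d/2,\,2+d/2)$.

If $d\ge2$ and the index has at most countably many critical points, all of these stationary points attain the optimal AUC in the limit. With one marker this is false, although recalibration on fresh data restores consistency. We obtain rates under a nondegeneracy condition, which holds when no partial derivative of the index vanishes. With $n$ subjects per group and a suitable penalty, the AUC deficit is then $O(1/n)$ up to logarithms for the Gaussian kernel. For the Sobolev kernel it is $O(n^{-2r/(2r+d)})$, the minimax rate when $d\ge2$. A vanishing fraction $\varepsilon$ of arbitrary outliers adds $O(\varepsilon)$, up to logarithms, if the penalty is raised accordingly.

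**Keywords:** AUC; biomarker combination; kernel; local optimum; minimax rate; ramp loss

## 1. Introduction

A combination of biomarkers is often judged by its AUC, the probability that a case receives a higher score than a control. Fong, Yin and Huang [1] identified two obstacles to maximizing it: linear combinations miss nonlinear patterns, and search algorithms stop at local optima. Their Ramp AUC (RAUC) method addresses the first with a kernel and the second with a difference of convex functions algorithm (DCA). Their theorems, however, concern the global minimizer over linear combinations. They leave open whether the nonlinear combination that one actually computes is any good.

Earlier theory falls into three groups. The first treats global optimizers of the empirical AUC or of nonconvex approximations to it [2, 3, 4, 5, 6]. The second avoids local optima by using convex losses or by estimating the risk directly [5, 7, 8, 9]. The third shows that stationary points are accurate in certain nonconvex problems with a linear predictor [10, 11, 12]. Closest to our work is that of Diakonikolas et al. [12], on sigmoid losses for halfspaces. We know of no consistency theorem or rate for the stationary points of a nonconvex AUC criterion over an infinite-dimensional class.

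In this paper we prove both, for smooth risk functions and well-spread markers on a cube. The asymptotic obstruction turns out to be topological. In the limit, a stationary point ranks subjects by a continuous function from which the risk can be recovered. Apart from a complete reversal, such a ranking can be wrong only if a ridge or trough of constant risk cuts the marker space in two. Every interior extremum does this for one marker. For two or more markers it is exceptional. Under a further nondegeneracy condition, gradient descent on the logistic AUC criterion with a Sobolev kernel attains the minimax rate, so a global search cannot improve its order.

Our proofs start by testing the stationarity equation against the true index, an idea used in [12] and in the analysis of the Isotron [13]. This test concerns only pairs of subjects with nearly equal scores, and the main work is to deduce the order of all the other pairs. We use an ordering argument in the spirit of Eilenberg [14], a weighted Poincaré inequality of the type in [15], and a new bound on how far the scores can concentrate.

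Section 2 states the consistency and rate theorems. Section 3 applies them to algorithms, exhibits a bad local minimum, and shows how to repair it. Section 4 concludes. The proofs are in the Appendix.

## 2. The Kernel AUC Estimator and Its Stationary Points

We sample $n_1$ cases and $n_0$ controls independently from densities $\pi_1$ and $\pi_0$ on $\Omega=[0,1]^d$, and put $n=\min(n_0,n_1)$. An adversary who sees these *clean* data may replace a fraction at most $\varepsilon=\varepsilon_n$ of each group by arbitrary points of $\mathbb R^d$. We observe the resulting cases $x_i$ and controls $x'_j$. AUC always refers to the clean distributions, with ties counted as one half.

Let $H$ be the Hilbert space of functions on $\mathbb R^d$ with reproducing kernel $K$ and norm $\|\cdot\|$. The criterion is

$$L_n(f)=\frac1{n_0n_1}\sum_{i,j}h\{f(x_i)-f(x'_j)\}+\frac\lambda2\|f\|^2 .$$

Here $h$ is either the ramp loss $\min\{1,(1/2-t)_+\}$ of [1] or the logistic sigmoid loss $1/(1+e^t)$ of [4]. The penalty parameter of [1] equals $n_0n_1\lambda$. Write $k=-h'$, with $k(t)=I(|t|<1/2)$ for the ramp. For both losses $k$ is even.

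Let $\mathcal S_n$ be the set of $f\in H$ for which $L_n(f)\le L_n(0)=1/2$ and

$$\Big\|\lambda f-\frac1{n_0n_1}\sum_{i,j}\alpha_{ij}\{K(\cdot,x_i)-K(\cdot,x'_j)\}\Big\|\le\lambda \tag{1}$$

for some *admissible* weights. Admissible means that $\alpha_{ij}=k\{f(x_i)-f(x'_j)\}$, except that any value in $[0,1]$ is allowed at a kink of the ramp. Thus $\mathcal S_n$ contains every stationary point that is no worse than zero, including saddle points, and it allows a numerical tolerance.

We make three assumptions.

**(A1)** For some $M$, both densities lie in $[1/M,M]$, and $\pi_1/\pi_0=G\circ g$, where $(t-t')/M\le G(t)-G(t')\le M(t-t')$ for $t'<t$ in the range of $g$.

**(A2)** One of the following settings holds.

- **(G)** The kernel is $K(x,y)=\exp(-\gamma|x-y|^2)$ with $\gamma$ fixed, and $h$ is either loss. On $\Omega$, $g=g_1+g_2$, where $g_1\in H$ and $g_2$ is a finite sum of terms $P(x)\cos(a^Tx+a_0)$ with $P$ a polynomial. Put $\delta_n=(\log n)^{2d+2}/n$.
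- **(S)** $H$ is the Sobolev space of integer order $r>\max(3d/2,\,2+d/2)$, as generated by a Matérn kernel. The loss is logistic and $g\in H$. Put $\delta_n=n^{-2r/(2r+d)}$.

**(A3)** $\lambda=\lambda_n\to0$ and $\lambda\ge(\delta_n+\varepsilon)^2$.

Neither the link $G$ nor the index $g$ is known. Setting (G) includes the nonlinear RAUC method of [1]. It also includes the cubic polynomial and the sum of sines used as indices in its simulations, when these are restricted to a cube.

By the Neyman–Pearson lemma, $g$ has the largest AUC among all scores. Define the deficit $R(f)=\mathrm{AUC}(g)-\mathrm{AUC}(f)$. Let $\operatorname{dis}(f,u)$ be the Lebesgue measure of the pairs $(x,x')\in\Omega^2$ at which $f(x)-f(x')$ and $u(x)-u(x')$ have different signs. Let $\mathcal U$ be the set of continuous $u:\Omega\to\mathbb R$ such that $g=\varphi\circ u$ for some continuous $\varphi$, not necessarily monotone.

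**Theorem 1 (Consistency).** *Assume (A1)–(A3).*

*(a) If every level set of $g$ has measure zero, then*
$$\sup_{f\in\mathcal S_n}\ \inf_{u\in\mathcal U}\operatorname{dis}(f,u)\xrightarrow{p}0 .$$

*(b) If $O=\{x\in(0,1)^d:\nabla g(x)\ne0\}$ is connected and has measure one, then*
$$\sup_{f\in\mathcal S_n}\operatorname{dis}(f,g)\xrightarrow{p}0,\qquad \sup_{f\in\mathcal S_n}R(f)\xrightarrow{p}0 .$$

For $d\ge2$, the condition in (b) holds whenever $g$ has at most countably many critical points. Any finite number of isolated peaks, pits and saddles is therefore allowed. The condition is also generic for $d\ge2$: by Sard's theorem, for every $g$ in (A2) it holds for $g(x)+a^Tx$ for almost every $a$.

To obtain rates we add a nondegeneracy condition.

**(A4)** Whenever $x,x'\in\Omega$ and $g(x)=g(x')$, some $y\in\Omega$ satisfies $\nabla g(x)^T(y-x)>0$ or $\nabla g(x')^T(y-x')<0$.

In words, every tie can be broken to first order. Taking $x=x'$ shows that (A4) excludes critical points. It holds if no partial derivative of $g$ vanishes on $\Omega$.

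Put $\Gamma=1$ if $g\in H$. Otherwise put $\Gamma=\{\log(1/\lambda)\}^{c}$, with a constant $c$ depending on $g_2$ that is chosen in Appendix A.

**Theorem 2 (Rate of Convergence).** *Under (A1)–(A4) there is a constant $C$ such that, with probability tending to one,*
$$\sup_{f\in\mathcal S_n}R(f)\le C\,\Gamma^5\lambda^{1/2}.$$
*In particular, $\lambda=(\delta_n+\varepsilon)^2$ gives the bound $C\Gamma^5(\delta_n+\varepsilon)$.*

*In setting (S) the distributions may also vary with $n$, provided that $M$ is fixed and the indices $g_n$ are bounded in $H$ and converge in $C^1(\Omega)$ to a function satisfying (A4).*

The rate depends on the smoothness of the index alone. The risk itself may be merely Lipschitz. In setting (S) the rate cannot be improved when $d\ge2$.

**Theorem 3 (Lower Bound).** *In setting (S), let $d\ge2$, $n_0=n_1=n$ and $\varepsilon=0$. There are $c>0$ and finite families $\mathcal P_n$ of distributions satisfying (A1) with $M=4$ such that, for large $n$, every estimator $\hat f$ has*
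$$\max_{P\in\mathcal P_n}P\{R(\hat f)\ge c\,\delta_n\}\ge1/2 .$$
*The indices in $\mathcal P_n$ are bounded in $H$. They converge in $C^1(\Omega)$, uniformly over $\mathcal P_n$, to a linear function satisfying (A4).*

## 3. Optimization and Local Minima

### 3.1. Reaching a Stationary Point

Each DCA step for the ramp loss minimizes a strongly convex majorant of $L_n$. The majorant is determined by the set of pairs whose score difference is below $-1/2$. There are finitely many such sets, and $L_n$ decreases strictly whenever the iterate changes. Hence DCA reaches a fixed point in finitely many steps (see also [16]), and there the left side of (1) is zero. Started at zero, as in Section 3.2 of [1], and run to termination, DCA returns a member of $\mathcal S_n$.

For the logistic loss, $\nabla L_n$ has a bounded Lipschitz constant. Gradient descent in $H$ from zero, with a small constant step, therefore enters $\mathcal S_n$ within $O(\lambda^{-2})$ steps. By (A3), this number is polynomial in $n$.

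### 3.2. A Bad Local Minimum and Its Repair

The connectedness condition in Theorem 1(b) cannot be dropped. When it fails, a one-dimensional transformation of the score restores consistency.

Take a further $n$ clean cases and $n$ clean controls, independent of the first sample. Given $f$, form the bins $B_j=\{x\in\Omega:j/2\le f(x)<(j+1)/2\}$. Let $f^{\rm cal}(x)$ be the proportion of cases among the new subjects in the bin of $x$, or $1/2$ if that bin is empty.

**Theorem 4 (Failure and Recalibration).**

*(a) Let $d=1$ and $\varepsilon=0$, and take any kernel and loss in (A2). There are $c>0$ and a distribution satisfying (A1) and (A2), with a polynomial index, for which the following holds. If $\lambda\to0$ and $n\lambda^{3/2}\to\infty$, then with probability tending to one $\mathcal S_n$ contains a local minimizer $f$ of $L_n$ with $R(f)\ge c$.*

*(b) Under (A1)–(A3), for every $d$, any $\hat f\in\mathcal S_n$ chosen from the first sample satisfies $R(\hat f^{\rm cal})\xrightarrow{p}0$.*

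## 4. Concluding Remarks

Under our assumptions, local optima do not prevent consistent nonlinear combination of two or more markers, except for degenerate risk functions. The reason is the symmetry of the loss together with the topology of the marker space. It applies equally to DCA and to gradient descent, so it does not settle which of them does better in small samples.

Several cases remain open. We have not treated the ramp loss with Sobolev kernels, because our control of its kinks uses analyticity. The Gaussian bandwidth is fixed, and the clean markers are bounded. For indices with critical points we prove consistency but not the rate of Theorem 2. Finally, we do not claim that the dependence on $\varepsilon$ is optimal.

## References

1. Fong Y, Yin S, Huang Y. Combining biomarkers linearly and nonlinearly for classification using the area under the ROC curve. *Statistics in Medicine*. 2016; 35:3792–3809.
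2. Han AK. Non-parametric analysis of a generalized regression model. *Journal of Econometrics*. 1987; 35:303–316.
3. Sherman RP. The limiting distribution of the maximum rank correlation estimator. *Econometrica*. 1993; 61:123–137.
4. Ma S, Huang J. Combining multiple markers for classification using ROC. *Biometrics*. 2007; 63:751–757.
5. Clémençon S, Lugosi G, Vayatis N. Ranking and empirical minimization of U-statistics. *Annals of Statistics*. 2008; 36:844–874.
6. Charoenphakdee N, Lee J, Sugiyama M. On symmetric losses for learning from corrupted labels. *ICML*. 2019.
7. Gao W, Zhou ZH. On the consistency of AUC pairwise optimization. *IJCAI*. 2015.
8. Agarwal S. Surrogate regret bounds for bipartite ranking via strongly proper losses. *Journal of Machine Learning Research*. 2014; 15:1653–1674.
9. Clémençon S, Robbiano S. Minimax learning rates for bipartite ranking and plug-in rules. *ICML*. 2011.
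10. Loh PL, Wainwright MJ. Regularized M-estimators with nonconvexity. *Journal of Machine Learning Research*. 2015; 16:559–616.
11. Mei S, Bai Y, Montanari A. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*. 2018; 46:2747–2774.
12. Diakonikolas I, Kontonis V, Tzamos C, Zarifis N. Learning halfspaces with Massart noise under structured distributions. *COLT*. 2020.
13. Kalai AT, Sastry R. The Isotron algorithm: high-dimensional isotonic regression. *COLT*. 2009.
14. Eilenberg S. Ordered topological spaces. *American Journal of Mathematics*. 1941; 63:39–45.
15. Boas HP, Straube EJ. Integral inequalities of Hardy and Poincaré type. *Proceedings of the American Mathematical Society*. 1988; 103:172–176.
16. Collobert R, Sinz F, Weston J, Bottou L. Trading convexity for scalability. *ICML*. 2006.
17. Birman MS, Solomjak MZ. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*. 1967; 2:295–317.
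18. Zhou DX. The covering number in learning theory. *Journal of Complexity*. 2002; 18:739–767.
19. van der Vaart AW, Wellner JA. *Weak Convergence and Empirical Processes*. Springer; 1996.
20. Bousquet O. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*. 2002; 334:495–500.
21. Steinwart I, Hush D, Scovel C. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*. 2006; 52:4635–4643.
22. Levin BJa. *Distribution of Zeros of Entire Functions*. American Mathematical Society; 1980.
23. Tsybakov AB. *Introduction to Nonparametric Estimation*. Springer; 2009.

## Appendix A: Proofs of Theorems 1 and 2

Constants in $\lesssim$ and $\asymp$ do not depend on $n$, $\lambda$, $\varepsilon$ or $f$. We take $n$ large and write $|B|$ for the Lebesgue measure of a set $B$. For $z=(x,x')$ put

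$$F(z)=f(x)-f(x'),\qquad w(z)=g(x)-g(x'),\qquad \Delta(z)=\pi_1(x)\pi_0(x')-\pi_0(x)\pi_1(x'),$$

and let $Z=\{z\in\Omega^2:w(z)>0\}$. By (A1), $\Delta$ has the sign of $w$ and $|\Delta|\asymp|w|$.

Let $E$ denote expectation over a clean case-control pair, and $U$ the average over the clean sample pairs. If $\psi$ changes sign when $x$ and $x'$ are exchanged, then $E\psi=\int_Z\Delta\psi$. In particular,

$$R(f)=\tfrac12\int_Z\Delta\,(1-\operatorname{sign}F),\qquad Eh(F)=\tfrac12+\int_Z\Delta\,\{h(F)-\tfrac12\}. \tag{2}$$

Set $s=\lambda^{1/4}$. Let $\kappa=0$ in (G) and $\kappa=d/r<2/3$ in (S). Every $f\in\mathcal S_n$ has $\|f\|\le s^{-2}$. For any $f$ with $\|f\|\le s^{-2}$ define

$$v=\max(1,s\|f\|),\qquad b=v/s,\qquad \theta=s^2v^\kappa,$$

$$A=\int_{\Omega^2}w^2k(F),\qquad p=\sup_a|\{x\in\Omega:|f(x)-a|\le1\}|,\qquad q=p+\theta .$$

Then $v\le1/s$, $\|f\|\le b\le1/\delta_n$, and $\delta_n+\varepsilon\le\theta\le s^{2-\kappa}\to0$. The space $H$ embeds in $C^2(\Omega)$, so $f$ and its first two derivatives are $O(b)$. For both losses, $I(|F|<1/2)\lesssim k(F)$.

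In the supremum norm on $\Omega$, the unit ball of $H$ has $t$-entropy $O(t^{-d/r})$ in (S) [17] and $O(\log^{d+1}(2/t))$ in (G) [18]. In (S), (A3) gives $b^\kappa\le n\theta$. So in both settings the ball of radius $b$ has covering numbers $N(t)$ that satisfy

$$\int_0^1\{1+\log N(t)\}^{1/2}dt\lesssim(n\theta)^{1/2}. \tag{3}$$

We also need a function $\tilde g\in H$ with $\|\tilde g\|\lesssim\Gamma$ and $\sup_\Omega|\tilde g-g|\le\lambda$. Only $g_2$ has to be approximated. Gaussian convolution acts invertibly on each finite-dimensional space $\{P(x)e^{ia^Tx}:\deg P\le m\}$. Hence $g_2=\int K(\cdot,y)\mu(y)\,dy$ for some $\mu$ of polynomial growth. Restrict this integral to $|y|\le C\{\log(1/\lambda)\}^{1/2}$. The error on $\Omega$ is then at most $\lambda$, and the norm is at most a constant times a power of $\log(1/\lambda)$. That power defines $\Gamma$.

**Lemma 1.** *On an event $\mathcal E_n$ of probability tending to one, the following hold for all $f$ with $\|f\|\le s^{-2}$ and all admissible weights $\alpha$ on the clean pairs.*

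*(i) In each clean group, the fraction of scores in any unit interval is $O(q)$.*

*(ii) $|U(\alpha w)-E\{k(F)w\}|\lesssim(Aq\theta)^{1/2}+q\theta$.*

*(iii) $|U(\alpha F)-E\{k(F)F\}|\lesssim q\theta^{1/2}$.*

*(iv) $|Uh(F)-Eh(F)|\lesssim\theta^{1/2}$.*

**Proof.** Round $v$ up to a power of two. It suffices to treat each of the $O(\log n)$ resulting balls, with $b$ and $\theta$ fixed. For each ball we use $\exp\{O(n\theta)\}$ events, each failing with probability at most $\exp(-C_0n\theta)$, where $C_0$ can be made arbitrarily large. Since $n\theta\ge\log^2n$, a union bound then applies.

*A one-sample bound.* Suppose that a class of functions $\psi$ has envelope $\Psi$, and that the ratios $\psi/\Psi$ satisfy (3) in the supremum norm. For a sample of size at least $n$, the expected supremum of $|(\hat P-P)\psi|$ is $O(\|\Psi\|_2\theta^{1/2})$ by [19, Theorem 2.14.1]. Bousquet's inequality [20] then gives, with the required probability,

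$$\sup_\psi|(\hat P-P)\psi|\lesssim\|\Psi\|_2\,\theta^{1/2}+\|\Psi\|_\infty\,\theta. \tag{4}$$

For a single $\psi\ge0$, this implies $\hat P\psi\lesssim P\psi+\|\psi\|_\infty\theta$.

*A two-sample bound.* Let $e\ge0$ and $a$ be fixed functions on $\Omega^2$ bounded by a constant, and put $V=\int ea^2$. Let $\rho$ range over a uniformly bounded class satisfying (3). Suppose that the integrals of $e$ in either argument are uniformly $O(\bar q)$. On the event that its averages over the controls are also uniformly $O(\bar q)$, we have, with the required probability,

$$\sup_\rho|(U-E)(ea\rho)|\lesssim(V\bar q\theta)^{1/2}+\bar q\theta. \tag{5}$$

To see this, write $U-E=P_1\otimes(\hat P_0-P_0)+(\hat P_1-P_1)\otimes\hat P_0$, where $P_1,P_0$ are the case and control distributions.

For the first term, apply (4) with $\Psi=C\,P_1(e|a|)$. Then $\|\Psi\|_\infty\lesssim\bar q$, and Cauchy–Schwarz gives $\|\Psi\|_2^2\lesssim\bar qV$. For the second term, condition on the controls and take $\Psi=C\,\hat P_0(e|a|)$. Then $\|\Psi\|_\infty\lesssim\bar q$ and
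$$\|\Psi\|_2^2\lesssim\bar q\,\hat P_0P_1(ea^2)\lesssim\bar q\,(V+\bar q\theta).$$
In both cases the ratios $\psi/\Psi$ are multiples of weighted averages of $\pm\rho$, so they inherit (3). This proves (5).

*Parts (i) and (iv).* Taking $e=a=\bar q=1$ and $\rho=h(F)$ in (5) gives (iv). For (i), take a 1-net of the ball in the supremum norm. Apply (4) to the indicators of $\{j\le f_0<j+1\}$, for each net point $f_0$ and the $O(b)$ relevant integers $j$. Part (i) follows because $p(f_0)\asymp p(f)$ when $\|f-f_0\|_\infty\le1$.

By summing over unit intervals, any $e\lesssim\exp(-|F_0|/2)$ now meets the conditions of (5) with $\bar q=q$.

*Parts (ii) and (iii), logistic loss.* Since $|k'|\le k$, we have $k(F)\asymp k(F_0)$ and $A(f)\asymp A(f_0)$ when $\|f-f_0\|_\infty\le1$. For (ii), use (5) with $e=k(F_0)$, $a=w$ and $\rho=k(F)/e$. For (iii), use $e=(1+|F_0|)k(F_0)$, $a=1$ and $\rho=Fk(F)/e$, for which $V\lesssim q$. In each case $\rho$ is bounded and Lipschitz in $f$, so (3) holds.

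*Parts (ii) and (iii), ramp loss.* We first show that, for $t=\exp(-C_1\log^2n)$ with $C_1$ large, every $f_0$ in the ball with oscillation at least $1/4$ on $\Omega$ satisfies

$$\sup_a|\{x\in\Omega:|f_0(x)-a|\le8t\}|\lesssim n^{-2}. \tag{6}$$

The function $f_0$ extends to an entire function with $|f_0(\zeta)|\le b\exp(2\gamma|\operatorname{Im}\zeta|^2)$ [21]. We use the minimum modulus theorem [22, Chapter I, Theorem 11]. It states that if $\phi(0)=1$ and $\phi$ is holomorphic and bounded by $B$ on $|\zeta|\le2\mathrm eT$, then for $0<\eta<1$,
$$\log|\phi|\ge-\{2+\log(3\mathrm e/(2\eta))\}\log B$$
on $|\zeta|\le T$, outside discs whose radii sum to at most $4\eta T$.

In (6) we may assume $|a|\le b+1$. Choose $x_0\in\Omega$ with $|f_0(x_0)-a|\ge1/8$. Apply the theorem to $(f_0-a)/\{f_0(x_0)-a\}$ on each line through $x_0$, with $T=\sqrt d$, $B=O(n)$ and $\eta=n^{-2}$. Integration in polar coordinates gives (6).

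Now take a $t$-net of the ball. Its log-cardinality is $O(\log^{2d+2}n)=O(n\theta)$. For a net point $f_0$, let $e_0$ be the indicator that $|F_0|$ is within $2t$ of $1/2$. We claim that
$$Ee_0+Ue_0\lesssim\theta^2 .$$
If the oscillation of $f_0$ is below $1/4$, then $e_0=0$. Otherwise (6) bounds the integrals of $e_0$ in either argument by $O(n^{-2})$. Applying (4) to a grid of $O(b/t)$ score intervals of length $8t$ bounds its averages over the controls by $O(\theta)$. The claim follows from (5) with $\bar q=\theta$.

If $\|f-f_0\|_\infty\le t$, both $\alpha$ and $k(F)$ differ from $k(F_0)$ by at most $e_0$. Replacing $f$ by $f_0$ therefore changes $A$, and each term on the left of (ii) and (iii), by $O(\theta^2)$. Finally, apply (5) with $e=k(F_0)$, $\rho=1$, and $a=w$ or $a=F_0k(F_0)$. ∎

**Lemma 2.** *On $\mathcal E_n$, every $f\in\mathcal S_n$ satisfies*

$$A\lesssim\Gamma(s^3v+q\theta),\qquad s^2v^2\lesssim s^2+(Ap)^{1/2}+q\theta^{1/2}. \tag{7}$$

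*Consequently $bA\lesssim\Gamma^2s^{(2-3\kappa)/(4-\kappa)}\to0$.*

**Proof.** Take the inner product of the vector in (1) with $\tilde g$. The observed average of $\alpha_{ij}\{\tilde g(x_i)-\tilde g(x'_j)\}$ is at most $\lambda(\|f\|+1)\|\tilde g\|\lesssim\Gamma s^3v$.

To pass to the clean sample, keep the weights of the unaltered pairs and give the other clean pairs the weights $k(F)$. All weights are $O(e^{-|F|/2})$, and $\sup_{\mathbb R^d}|\tilde g|\lesssim\Gamma$. By Lemma 1(i), the pairs involving exactly one replaced subject contribute $O(\Gamma\varepsilon q)$ to either average. Those involving two contribute $O(\Gamma\varepsilon^2)$. Replacing $\tilde g$ by $g$ on the clean pairs costs $O(\lambda)$. Hence
$$U(\alpha w)\lesssim\Gamma(s^3v+q\theta).$$
Since $k$ is even, $E\{k(F)w\}=\int_Z\Delta\,w\,k(F)\asymp A$. Lemma 1(ii) now gives the first inequality in (7).

Next take the inner product with $f$. Since $|\alpha F|\lesssim e^{-|F|/2}$, the same comparison gives
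$$\lambda\|f\|^2\le\lambda\|f\|+U(\alpha F)+O(q\theta).$$
We have $\lambda\|f\|\le s^2$ and
$$E\{k(F)F\}=\int_Z\Delta Fk(F)\lesssim\Big\{A\int F^2k(F)\Big\}^{1/2}\lesssim(Ap)^{1/2}.$$
Since $s^2v^2\le s^2+\lambda\|f\|^2$, Lemma 1(iii) gives the second inequality.

For the last assertion, use $p\le1$ and $s^3v\le\theta\le1$. The first inequality gives $A\lesssim\Gamma\theta$. The second then gives $s^2v^2\lesssim\Gamma^{1/2}sv^{\kappa/2}$, so $v\lesssim(\Gamma/s^2)^{1/(4-\kappa)}$. Substitute this into $bA\lesssim\Gamma sv^{1+\kappa}$. ∎

The next lemma is deterministic. It passes from pairs with nearly equal scores to the whole ranking.

**Lemma 3.** *Let $g$ be continuous with level sets of measure zero. Let $f_n$ have Lipschitz constants $O(b_n)$, where $b_n\ge1$, and suppose that $b_n\int w^2I(|F_n|<1/2)\to0$. Then $|\{|F_n|<1/2\}|\to0$, and along a subsequence $\operatorname{dis}(f_n,u)\to0$ for some $u\in\mathcal U$.*

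**Proof.** The first claim holds because $w\ne0$ almost everywhere.

Let $S_n=\max\{-1,\min(1,2F_n)\}$. Cover $\{w\ne0\}$ by countably many relatively open convex sets $Q\subset\Omega^2$, on each of which $|w|$ is bounded away from zero. On each of them,
$$\int_Q|\nabla S_n|\lesssim b_n\,|Q\cap\{|F_n|<1/2\}|\to0 .$$
By the $L^1$ Poincaré inequality, $S_n$ minus its mean over $Q$ tends to zero in $L^1(Q)$. Also $|S_n|\to1$ in measure. A diagonal subsequence therefore converges almost everywhere to a function $S:\{w\ne0\}\to\{-1,1\}$ that is locally constant and antisymmetric.

For almost every triple, $S(x,x')=S(x',y)=1$ implies $S(x,y)=1$, because $F_n(x,y)=F_n(x,x')+F_n(x',y)$. By local constancy, this holds for every triple with distinct values of $g$.

Define $u(x)=\int_\Omega S(x,y)\,dy$. The level sets of $g$ are null, so $u$ is defined everywhere and is continuous by dominated convergence.

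Suppose that $S(x,x')=1$. By transitivity, $S(x,y)\ge S(x',y)$ whenever $g(y)\notin\{g(x),g(x')\}$. Thus $u(x)\ge u(x')$. If equality held, then $S(x,y)=S(x',y)$ for almost every such $y$, and so for every such $y$ by local constancy. The function $S(x,\cdot)$ on $\{g\ne g(x)\}$ and the function $S(x',\cdot)$ on $\{g\ne g(x')\}$ would then join into one locally constant function on all of $\Omega$. It would equal $1$ at $x'$ and $-1$ at $x$, which is impossible because $\Omega$ is connected.

Hence $S(x,x')=\operatorname{sign}\{u(x)-u(x')\}$ on $\{w\ne0\}$, and $\operatorname{dis}(f_n,u)\to0$ along the subsequence. In particular, $u(x)=u(x')$ forces $g(x)=g(x')$, so $g=\varphi\circ u$. Compactness of $\Omega$ makes $\varphi$ continuous. ∎

**Proof of Theorem 1.** Take any sequence of sample sizes tending to infinity, any samples in $\mathcal E_n$, and any $f_n\in\mathcal S_n$. By Lemmas 2 and 3, a subsequence has $\operatorname{dis}(f_n,u)\to0$ for some $u\in\mathcal U$. Since the choices were arbitrary, (a) follows.

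In (b), each level set of $g$ meets $O$ in a hypersurface and is therefore null. So the same argument applies, and $g=\varphi\circ u$.

If $\varphi$ were not injective, it would have a local extremum at an interior point $t$ of the interval $u(\Omega)$. Every point of $\{u=t\}$ would be a local extremum of $g$, and so would lie outside $O$. The dense set $O$ meets both $\{u<t\}$ and $\{u>t\}$, so it would be disconnected. Thus $\varphi$ is strictly monotone.

If $\varphi$ were decreasing, then $F_n\le-1/2$ on $Z$ outside a set of vanishing measure. By (2), $\liminf Eh(F_n)>1/2$. But $L_n(f_n)\le1/2$ and Lemma 1(iv) give $Eh(F_n)\le1/2+2\varepsilon+O(\theta^{1/2})$, a contradiction.

So $\varphi$ is increasing and $\operatorname{dis}(f_n,g)\to0$. Finally, $R(f)\lesssim\operatorname{dis}(f,g)$ by (2). ∎

The rate needs two further deterministic inequalities. The first limits how many subjects can have nearly the same score.

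**Lemma 4.** *If $\nabla g$ does not vanish on $\Omega$, then $p^2\lesssim bA$.*

**Proof.** Enlarge $b$ by a constant factor so that it bounds the first and second derivatives of $f$. Split $\Omega$ into finitely many boxes, on each of which some partial derivative of $g$ is bounded away from zero. Fix one box $Q$, where this holds for, say, $\partial_1g$. Fix a level $a$ and put $W=\{x\in Q:|f(x)-a|\le1/8\}$. It suffices to prove that $|W|^2\lesssim bA$.

Consider each segment that crosses $Q$ in the first coordinate direction. Bisect it repeatedly, stopping at an interval $J$ as soon as
$$\min_J|\partial_1f|\ge b|J|\qquad\text{or}\qquad b|J|^2\le1 .$$
Either $J$ is the whole segment, whose length is a fixed constant, or its parent failed both tests. In both cases
$$\max_J|\partial_1f|\lesssim b|J|,\qquad b|J|^2\gtrsim1. \tag{8}$$

Let $T_J$ be the closed $1/8$-neighborhood of the interval $f(J)$. Under either stopping rule,
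$$|W\cap J|\lesssim(b|J|)^{-1},\qquad |T_J|\ge b|J|^2/4. \tag{9}$$
If $J$ meets $W$, then $a\in T_J$. So $T_J$ contains $[a,\,a+b|J|^2/8]$ or $[a-b|J|^2/8,\,a]$. Give $J$ type $+$ in the first case and type $-$ otherwise. This splits $W$ into sets $W_+$ and $W_-$.

Take intervals $J,J'$ of the same type, on any two segments, with $|J|\le|J'|$. Then $|T_J\cap T_{J'}|\ge b|J|^2/8$. By (8), for each $t\in T_J\cap T_{J'}$ there are subintervals $J_t\subset J$ and $J'_t\subset J'$ on which $|f-t|<1/4$, with
$$|J_t|\gtrsim(b|J|)^{-1},\qquad |J'_t|\gtrsim(b|J'|)^{-1}.$$
Since $|\partial_1g|\gtrsim1$, we have $\int_{J_t\times J'_t}w^2\gtrsim|J_t|^3|J'_t|$. Moreover,
$$I(|F|<1/2)\ge\int I\{|f(x)-t|<1/4,\ |f(x')-t|<1/4\}\,dt .$$
Combining these facts with (9) gives
$$\int_{J\times J'}w^2I(|F|<1/2)\gtrsim\frac{b|J|^2}{(b|J|)^3\,b|J'|}\gtrsim\frac{|W\cap J|\,|W\cap J'|}{b}.$$

The two ends of this inequality are symmetric in $J$ and $J'$. Sum over pairs of the same type and integrate over both segments. The result is $bA\gtrsim|W_+|^2+|W_-|^2\ge|W|^2/2$. ∎

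**Lemma 5.** *Under (A4) there is $c_0>0$ such that $|\{z\in Z:F(z)<1/2\}|\le c_0$ implies $R(f)\lesssim bA$.*

**Proof.** Put $\chi=\min\{1,(1/2-F)_+\}$. Then $R(f)\lesssim\int_Zw\chi$ by (2), and $\int w^2|\nabla\chi|\lesssim bA$.

Let $w(z_0)=0$. By (A4) and a small perturbation, there is a vector $\xi$ with $z_0+\xi$ interior to $\Omega^2$ and $\xi^T\nabla w(z_0)>0$. By convexity and continuity, there are $\tau,c>0$ and a relative neighborhood $N$ of $z_0$ such that
$$z+t\xi\in\Omega^2\quad\text{and}\quad\xi^T\nabla w(z+t\xi)\ge c\qquad(z\in N,\ 0\le t\le\tau).$$
For almost every $z\in N\cap Z$,
$$\chi(z)\le\chi(z+\tau\xi)+|\xi|\int_0^\tau|\nabla\chi(z+t\xi)|\,dt .$$
Multiply by $w(z)$, integrate, and substitute $y=z+t\xi$. Because $w(y)\ge w(z)+ct$, we have both $w(z)\le w(y)$ and $t\le w(y)/c$. Hence
$$\int_{N\cap Z}w\chi\lesssim\int_{\{w\ge c\tau\}}\chi+\int w^2|\nabla\chi| .$$

Finitely many such neighborhoods cover $\{w=0\}$, and $w$ is bounded away from zero on the rest of $Z$. So for some $c_1>0$,
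$$R(f)\lesssim bA+\int_{\{w\ge c_1\}}\chi .$$

Cover the compact set $\{w\ge c_1\}$ by finitely many relatively open convex sets $Q$ on which $w\ge c_1/2$. If $c_0$ is less than half of their smallest volume, then $\chi$ vanishes on at least half of each $Q$. The Poincaré inequality then gives $\int_Q\chi\lesssim\int_Q|\nabla\chi|\lesssim bA$. ∎

**Proof of Theorem 2.** Work on $\mathcal E_n$. Insert Lemma 4 into the first inequality of (7):
$$A\lesssim\Gamma\{s^3v+\theta(bA)^{1/2}+\theta^2\}.$$
Solving for $A$, and using Lemma 4 again, gives
$$A\lesssim\Gamma^2(s^3v+b\theta^2)\lesssim\Gamma^2s^3v^{1+2\kappa},\qquad q\lesssim\Gamma sv^{1+\kappa}.$$

The second inequality of (7) now yields $v^2\lesssim\Gamma^{3/2}v^{1+3\kappa/2}$. In (S), $\Gamma=1$ and $\kappa<2/3$, so $v\lesssim1$. In (G), $\kappa=0$, so $v\lesssim\Gamma^{3/2}$. In both settings,
$$bA\lesssim\Gamma^2s^2v^{2+2\kappa}\lesssim\Gamma^5\lambda^{1/2}.$$

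Under (A4), $O$ is the whole open cube. By Lemma 3 and the proof of Theorem 1, $|\{z\in Z:F<1/2\}|\to0$ uniformly over $\mathcal S_n$ on $\mathcal E_n$. Lemma 5 therefore applies for large $n$ and gives the bound.

Now let the distributions vary with $n$ as in the theorem, with $g_n\to g$. The constants in Lemmas 1 and 2 involve only $M$, $H$ and $\sup_n\|g_n\|$. In Lemmas 3–5, choose the covers, boxes and directions for the limit $g$. The strict bounds on $w$, $\partial_1g$ and $\xi^T\nabla w$ that they use hold for $g_n$ when $n$ is large, by $C^1$ convergence. Reversal is excluded as before, because $\Delta_n$ has the sign and order of $w_n$, and $w_n\to w$ uniformly. The same proof applies. ∎

## Appendix B: Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Let $g_0(x)=d^{-1}\sum_j(x_j-1/2)$. It vanishes at both $(1/4,3/4,1/2,\dots,1/2)$ and $(3/4,1/4,1/2,\dots,1/2)$. Let $Q'$ be the ball of radius $1/8$ about the second point. Under Lebesgue measure on $Q'$, $g_0$ has a density bounded below on some interval $[-2c_2,2c_2]$. Let $Q$ be a small cube about the first point, disjoint from $Q'$, on which $|g_0|\le c_2$.

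Divide $Q$ into $m\asymp\ell^{-d}$ cubes of side $\ell\asymp n^{-1/(2r+d)}$, with centers $y_j$. Fix a nonzero smooth $\psi$ with integral zero, supported in $(-1/2,1/2)^d$. For $\omega\in\{0,1\}^m$ put
$$g_\omega(x)=g_0(x)+a\ell^r\sum_j\omega_j\,\psi\{(x-y_j)/\ell\},\qquad\pi_0=1,\qquad\pi_1=1+g_\omega .$$
With a smooth cutoff outside $\Omega$, these indices have all the stated properties.

The Varshamov–Gilbert bound [23, Lemma 2.9] supplies at least $2^{m/8}$ vectors $\omega$ at mutual Hamming distance at least $m/8$. Let $\mathcal P_n$ be the corresponding family. For two of its members and any score $f$, (2) gives
$$R_\omega(f)+R_{\omega'}(f)\ge\tfrac12\int\min(|w_\omega|,|w_{\omega'}|)\,I(w_\omega w_{\omega'}<0)\gtrsim\int_Q(g_\omega-g_{\omega'})^2\gtrsim a^2\ell^{2r}.$$
For the middle step, restrict to $x\in Q$ and to those $x'\in Q'$ for which $g_0(x')$ lies between $g_\omega(x)$ and $g_{\omega'}(x)$.

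An estimator whose deficit is below a small multiple of $a^2\ell^{2r}\asymp a^2\delta_n$ therefore identifies $\omega$. The Kullback–Leibler divergences between the sampling distributions are $O(na^2\ell^{2r})=O(a^2m)$. For small $a$ and large $n$, Fano's inequality shows that identification fails with probability at least $1/2$ for some $\omega$. ∎

**Proof of Theorem 4(a).** Let $c_h=\int_0^\infty t\,h(t)\,dt>0$. For $\psi\in H$ define
$$\mathcal J_0(\psi)=c_h\int_0^1\psi'(x)^{-2}dx+\tfrac12\|\psi\|^2$$
if $\psi'>0$ almost everywhere on $[0,1]$, and $\mathcal J_0(\psi)=\infty$ otherwise. This functional is finite somewhere, lower semicontinuous and strongly convex, so it has a minimizer $\psi_0$.

The derivative $\psi_0'$ is Lipschitz and $\int(\psi_0')^{-2}<\infty$, so $\psi_0'>0$ on $[0,1]$. Choose a closed ball $\mathcal B\subset H$ about $\psi_0$, of radius $\tau$, on which $\psi'\ge c_3>0$. On its boundary, $\mathcal J_0\ge\mathcal J_0(\psi_0)+\tau^2/2$.

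Define a polynomial $g$ by $g'(x)=1-2\{4x(1-x)\}^N$ and $\int_0^1g=0$. Fix $N$ so large that
$$\int_0^1|g'-1|\le\min\{0.01,\ c_3^2\tau^2/(8c_h)\}.$$
Take $\pi_0=1$ and $\pi_1=1+g$. The functional
$$\mathcal J(\psi)=c_h\int_0^1g'(x)\,\psi'(x)^{-2}dx+\tfrac12\|\psi\|^2$$
is within $\tau^2/8$ of $\mathcal J_0$ on $\mathcal B$. On the boundary of $\mathcal B$ it therefore exceeds $\mathcal J(\psi_0)$ by at least $\tau^2/4$.

All strictly increasing scores have the same AUC, say $1-l_0$. Since $g$ is within $0.01$ of $x-1/2$, we have $l_0<1/2$. For $f=\psi/s$ with $\psi\in\mathcal B$,
$$Eh(F)-l_0=\int_{x>x'}\{g(x)-g(x')\}\,h(F)=s^2c_h\int_0^1\frac{g'}{(\psi')^2}+o(s^2).$$
The second equality follows by substituting $x'=x-st$. It is uniform over $\mathcal B$, because $\psi''$ is uniformly bounded and the rescaled integrand is dominated by $Ct\,h(c_3t)$.

Write $U$ as an average of means over $n$ disjoint pairs. Symmetrization and the contraction inequality then give
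$$\sup_{\psi\in\mathcal B}|Uh(F)-Eh(F)|=O_p(s^{-1}n^{-1/2})=o_p(s^2),$$
since $ns^6\to\infty$. Hence $L_n(\psi/s)=l_0+s^2\mathcal J(\psi)+o_p(s^2)$ uniformly on $\mathcal B$.

By weak lower semicontinuity, $L_n$ attains its minimum over $\mathcal B/s$. With probability tending to one, the minimizer is interior and its criterion value is below $1/2$. It is then a local minimizer and belongs to $\mathcal S_n$. It is strictly increasing, whereas $g'(1/2)<0$. By (2), its deficit is a fixed positive constant. ∎

**Proof of Theorem 4(b).** Let $\eta=\pi_1/(\pi_0+\pi_1)$ and $P=(P_0+P_1)/2$. By (A1), $\eta(x)-\eta(x')$ has the sign and order of $w$.

If $\eta(x)>\eta(x')$ but $f^{\rm cal}(x)\le f^{\rm cal}(x')$, then $\eta(x)-\eta(x')$ is at most the sum of $|f^{\rm cal}-\eta|$ at the two points. Thus (2) gives $R(f^{\rm cal})\lesssim P|f^{\rm cal}-\eta|$.

Let $\eta_j$ be the $P$-mean of $\eta$ over $B_j$. There are $O(b)$ nonempty bins, and $|F|<1/2$ on each $B_j^2$. Two applications of Cauchy–Schwarz give
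$$\sum_j\int_{B_j}|\eta-\eta_j|\,dP\lesssim\sum_j\Big(\int_{B_j^2}w^2\Big)^{1/2}\lesssim(bA)^{1/2}.$$
On $\mathcal E_n$ this tends to zero by Lemma 2.

Let $\tilde P_1,\tilde P_0$ be the empirical distributions of the new sample, and let $\hat\eta_j$ be the value of $f^{\rm cal}$ on $B_j$. Then
$$2P(B_j)\,|\hat\eta_j-\eta_j|\le|(\tilde P_1-P_1)(B_j)|+|(\tilde P_0-P_0)(B_j)| .$$
Given the first sample, the sum of the right side over $j$ has expectation $O\{(b/n)^{1/2}\}$. This tends to zero because $b/n\le1/(n\delta_n)$. Hence $R(\hat f^{\rm cal})\to0$ in probability. ∎
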